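# Exact statistics of critically balanced neuronal networks near the onset of chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** When strong excitation and inhibition cancel critically in a random neuronal network, the fluctuations of single neurons drive the population activity, which in turn shapes those fluctuations. Hayakawa and Fukai described this loop by a mean-field theory that stays stochastic for infinitely many neurons. The theory has been treated numerically, or approximately for very weak or very strong excitation and inhibition. Here we solve it rigorously near the onset of chaos, for every strength of excitation and inhibition. We consider the finely tuned, noiseless tanh network with Gaussian weights, started by a small random kick. The number of neurons tends to infinity first, the distance $\kappa$ from the onset then tends to zero, and the network is observed at times $T/\kappa^2$. The rescaled mean activity converges to a Gaussian process divided by an explicit measure of its own recent power. The correlation function of this hidden process is non-random and solves a closed kinetic equation in $T$. In this limit, the mean activity is non-Gaussian and irreversible in time at every non-zero strength. At large strength it spends most of its time near two values, UP and DOWN, at which the network is marginally stable. We also prove that the fluctuations do not freeze as $T\to\infty$.

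## I. Introduction

Cortical neurons fire irregularly, and their summed activity also fluctuates strongly. In some behavioral states it alternates between high and low levels that are closely correlated with the potentials of single cells [1]. How a circuit generates activity on both scales is a basic question about cortical dynamics.

The usual tools of statistical physics separate the two scales. The mean-field theory (MFT) of random networks has deterministic order parameters [2], and feedback inhibition removes population fluctuations from classical balanced networks [3,4]. Hayakawa and Fukai [5] showed that this separation fails at the boundary between excitation-dominated and inhibition-dominated networks. There the mean activity is driven by a random force whose covariance depends on the entire history of the mean activity.

Their MFT matches simulations, but its solution has remained unknown. For their finely tuned model, they found even the first correction in the strength of excitation and inhibition intractable. At large strength they observed UP-DOWN dynamics in which an overshoot follows each switch and never precedes it. Since their expansion gave only reversible solutions, they asked whether time-reversal symmetry is spontaneously broken. Other studies use weak-coupling approximations, truncations to a leading eigenmode, or numerical sampling of the closure [6–8].

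In this study we obtain the full law of the mean activity of that model in the scaling limit at the onset of chaos, with no expansion in the strength of excitation and inhibition. The interaction between the scales has two parts. The fast part is a gain control that can be integrated in closed form. The slow part averages to a deterministic equation for one correlation function. Within this limit, the solution settles the question about time reversal and accounts for the UP and DOWN states.

## II. Model

There are $N$ neurons, half excitatory ($v_j=1$) and half inhibitory ($v_j=-1$). With $\phi=\tanh$, their states obey
$$
\dot h=-h+J\phi(h),\qquad J=\sigma\Big(WP+\frac{\gamma}{\sqrt N}\mathbf 1v^T\Big). \tag{1}
$$
The entries of $W$ are independent centered Gaussians of variance $1/N$. The orthogonal projection $P$ removes the directions $\mathbf 1$ and $v$, so the random weights from each population onto each neuron sum to zero. This is the finely tuned model of [5], with $\sigma=\sqrt2\sigma_0$ and $\gamma=g_0/\sigma_0$ in the notation used there. Such matrices were introduced in [9].

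We fix $\gamma\ge0$, the strength of excitation and inhibition. We put $\sigma=1+\kappa$ with $\kappa>0$ small. The resting network receives a small independent impulse from each neuron:
$$
h(0)=(\kappa/\sigma)J\zeta , \tag{2}
$$
where $\zeta$ is a standard Gaussian vector independent of $W$. The observables are
$$
m_N(t)=\frac1N\sum_ih_i(t),\qquad D_N(t,t')=\frac1N\sum_ih_i(t)h_i(t')-m_N(t)m_N(t'),
$$
and the microscopic amplitude $A_N(t)=D_N(t,t)^{1/2}$.

## III. Mean-field theory

### A. Hilbert-space form

We need a version of the MFT in which all histories of the mean activity share the same randomness.

Take independent standard Gaussians $Z_{\mathsf t}$ indexed by the finite unordered rooted trees. Let $\mathcal H$ be the space of their centered square-integrable functions. An element of $\mathcal H$ describes how a quantity varies across neurons, and $\langle\cdot\rangle$ denotes the average over the $Z_{\mathsf t}$.

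Suppose that the root of $\mathsf t$ has at least one child, and that $j_{\mathsf s}$ of its children carry the subtree $\mathsf s$. With $H_n$ the probabilists' Hermite polynomials, the functions
$$
\psi_{\mathsf t}=\prod_{\mathsf s}H_{j_{\mathsf s}}(Z_{\mathsf s})/\sqrt{j_{\mathsf s}!}
$$
form an orthonormal basis of $\mathcal H$. We define three objects.

- The isometry $S\psi_{\mathsf t}=Z_{\mathsf t}$ represents $W$. It turns any family of outputs into Gaussian inputs with the same covariances.
- The vector $e=Z_\bullet$, where $\bullet$ is the one-vertex tree, represents $\zeta$.
- The random functional $\xi(x)=\sum_{\mathsf t}\xi_{\mathsf t}\langle x,\psi_{\mathsf t}\rangle$ represents $v^T/\sqrt N$. The $\xi_{\mathsf t}$ are new independent standard Gaussians, and the sum is taken in a fixed order.

The mean-field equations are
$$
\dot z=-z+\sigma u,\quad u=\phi(m+Sz)-\langle\phi(m+Sz)\rangle,\quad m=\gamma\,\xi(z),\quad z(0)=\kappa e. \tag{3}
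$$
Put $D(t,t')=\langle z(t),z(t')\rangle$, $C(t,t')=\langle u(t),u(t')\rangle$ and $\eta=\xi(u)$. Then
$$(1+\partial_t)(1+\partial_{t'})D=\sigma^2C,\qquad \dot m=-m+\gamma\sigma\eta .$$
For prescribed $m$, the force $\eta$ is Gaussian with covariance $C$. These are the equations of [5].

**Proposition 1.** *Almost surely, Eq. (3) has a unique solution with locally Lipschitz $m$. For fixed $\kappa$, $(m_N,D_N)$ converges in law to $(m,D)$ as $N\to\infty$, locally uniformly in time.*

The proof is in Appendix A.

### B. Amplitude and direction

Let $A=\|z\|$, and let $Z$ be a standard Gaussian. The Hermite expansion of $u$ involves the coefficients
$$
a=\sigma\langle\phi'(m+AZ)\rangle,\qquad \beta_n=\frac{\sigma\langle\phi(m+AZ)H_n(Z)\rangle}{aA\sqrt{n!}}\quad(n\ge2).
$$
Introduce the internal clock $\tau=\int_0^ta\,dt$, put $G=e^{t-\tau}$, and write $z=\kappa w/G$. With primes on $w$ and $G$ denoting $d/d\tau$, Eq. (3) becomes exactly
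$$
w'=(S-1)w+\sum_{n\ge2}\beta_n\mathcal E_n(w),\qquad \mathcal E_n(w)=\|w\|\frac{H_n(Sw/\|w\|)}{\sqrt{n!}},\qquad w(0)=e, \tag{4}
$$
$$
G'=(1/a-1)G,\qquad A=\kappa\|w\|/G,\qquad m=\gamma AF_\kappa,\qquad F_\kappa=\xi(w)/\|w\| . \tag{5}
$$
The mean activity acts on $w$ only through the coefficients $\beta_n$, which are small near the onset.

## IV. Results

### A. Solution near the onset of chaos

A *correlation function* is a real, continuous, positive-definite function $\rho$ with $\rho(0)=1$. Given $\rho$, let $F$ be a measurable centered stationary Gaussian process with this correlation. Define
$$
\mathcal A(y)=\Big[1+2\gamma^2\int_0^\infty e^{-2s}F(y-s)^2ds\Big]^{-1/2},\qquad M(y)=\gamma\,\mathcal A(y)F(y), \tag{6}
$$
and the moments
$$
B_2[\rho](y)=2\,\mathbb E\big[M(0)\mathcal A(0)M(y)\mathcal A(y)\big],\qquad B_3[\rho](y)=\tfrac23\,\mathbb E\big[\mathcal A(0)^2\mathcal A(y)^2\big].
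$$
The kinetic equation for $q(T,y)$ is
$$
\partial_Tq=\partial_y^2q+q(T,0)\big(B_2[\rho_T]\rho_T^2+B_3[\rho_T]\rho_T^3\big),\qquad \rho_T=\frac{q(T,\cdot)}{q(T,0)},\qquad q(0,\cdot)=\delta . \tag{7}
$$
We read it in Duhamel form, with heat kernel $p_T(y)=(4\pi T)^{-1/2}e^{-y^2/4T}$. A solution must be continuous for $T>0$, each $\rho_T$ must be a correlation function, and $q(\cdot,0)$ must be positive and integrable near $T=0$.

**Theorem 1.** *For every $\gamma\ge0$, Eq. (7) has a unique solution. Fix $T>0$ and put $t_y=T/\kappa^2+y/\kappa$. In the network (1)–(2), let $N\to\infty$ and then $\kappa\downarrow0$. Then*
$$
\kappa^{-1/2}\big(m_N(t_y),A_N(t_y)\big)\ \longrightarrow\ \big(M(y),\mathcal A(y)\big)
$$
*in law, locally uniformly in $y$, where the limit is given by Eq. (6) with $\rho=\rho_T$. Moreover,*
$$\frac{D_N(t_y,t_{y'})}{A_N(t_y)A_N(t_{y'})}\ \longrightarrow\ \rho_T(y-y')$$
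*in probability.*

Thus the mean activity and the microscopic amplitude remain random, while the microscopic correlation coefficient is deterministic.

For $\gamma=0$ we have $B_2=0$ and $B_3=2/3$, and the differential equation in (7) has the solution $e^{T/3}\operatorname{sech}(y/\sqrt3)$. This is the known stationary correlation of the classical network near the onset [2,10].

### B. Time-reversal asymmetry and UP-DOWN states

**Theorem 2.** *Let $\gamma>0$, and let $(M,\mathcal A)$ be given by Eq. (6).*

*(a) For every correlation function,*
$$
\mathbb EM^2+\mathbb E\mathcal A^2=1,\qquad 1-\frac{\sqrt{\pi/2}}{\gamma}\le\mathbb EM^2\le\frac{\gamma^2}{1+\gamma^2}.
$$

*(b) For every non-constant correlation function, in particular for every $\rho_T$, and for all sufficiently small $y>0$,*
$$
\mathbb E\Big[\log\frac{|M(y)|}{|M(-y)|}\ \Big|\ M(y)M(-y)<0\Big]>0 . \tag{8}
$$
*Hence $M$ is neither reversible nor Gaussian.*

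*(c) Let $\mathbb P_T$ be the law built from $\rho_T$. If $\gamma\ge1$, then*
$$
\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P_{T'}\Big(\big||M(0)|^{-1}-1\big|>\gamma^{-1/5}\Big)dT'\le6\gamma^{-1/5}.
$$

*(d) There is a set of non-constant correlation functions, compact for locally uniform convergence, that contains $\rho_T$ for a set of times $T$ of positive lower density.*

By (a), excitation and inhibition move variance from the microscopic to the macroscopic scale and leave the total unchanged.

By (b), the mean activity tends to be farther from zero after a change of sign than before it. This holds for every $\gamma>0$. In this regime, therefore, the asymmetry has no threshold at which a symmetry could break.

The levels $M=\pm1$ in (c) are $m=\pm\sqrt\kappa$, the leading-order roots of the marginal-stability condition $\sigma\phi'(m)=1$. Part (d) shows that $\rho_T$ cannot approach the frozen correlation $\rho\equiv1$. Every limit of $\rho_T$ along the times in (d) again satisfies (b).

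Equation (6) also illustrates the overshoot reported in [5]. If $F(y)=cy$ and $\gamma c\to\infty$, then
$$M(y)=\frac{y}{\sqrt{y^2-y+1/2}} .$$
This curve rises monotonically from $-1$ to $\sqrt2$, which it reaches at $y=1$, and then relaxes to $1$.

### C. Why the hidden process is Gaussian

The vector $w$ depends on $\xi$, so $\xi(w)$ need not be Gaussian. Conditioning on the exact past does not solve the problem, since a noiseless mean-field trajectory can be predictable from its own past [11].

We use the depth of the trees instead. The vector $w(\tau)$ is a wave packet that moves to greater depth at unit speed and has width $O(1/\kappa)$. We prove that the feedback loop is almost unaffected by the coefficients $\xi_{\mathsf t}$ lying ahead of the packet by more than $L\simeq\kappa^{-5/4}$. We also prove that, during a time of order $L$, no admissible history of the mean activity can appreciably change $\xi(w)$. The packet therefore keeps reaching fresh Gaussian coefficients before the feedback can react to them.

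Appendices B–D turn this outline into a proof of Theorem 1. Appendix E proves Theorem 2.

## V. Discussion

### A. Relation to earlier results

The model, the stochastic MFT and the observation of asymmetric UP-DOWN dynamics are due to Hayakawa and Fukai [5]. García del Molino et al. [6] identified the control of the gain by the mean activity in a reduced model that keeps the leading eigenmode. Landau and Sompolinsky [7] treated weak structure perturbatively, and described self-tuned criticality for strong structure. Theorem 2(c) proves a form of that phenomenon near the onset. Sherf et al. [8] recently derived a random closure for related connectivity and evaluated it numerically. Earlier expansions near the onset [2,10,12] concern a non-fluctuating mean activity.

Equation (6) has the form of divisive normalization [13]. Normalization is usually built into a model through an additional gain variable, as in [14]. Here it follows from Eq. (1).

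Several tools are borrowed. Gaussian series with coefficients $\xi(S^ie)$ underlie Tao's description of outlier eigenvalues [15]. Tree-indexed Gaussian bases are used for iterative algorithms [16]. Lemma 4 adapts the exponential weights of Davies [17], and Appendix D uses stochastic averaging in the manner of Khasminskii [18].

### B. Limitations and open questions

The theorems concern the stated order of limits and the initial condition (2). They do not cover the untuned model, or the gain $\sigma\simeq1.7$ simulated in [5]. Gaussian weights respect the signs required by Dale's law only on average. We have not shown that $\rho_T$ converges as $T\to\infty$, or that this limit can be exchanged with $\kappa\to0$.

## Appendix A: The thermodynamic limit

We use three standard facts [19]. For a subset $K$ of a Hilbert space with isonormal Gaussian process $\xi$, let $\mathcal W(K)=(\mathbb E\sup_K\xi^2)^{1/2}$. The entropy of $K$ at scale $\varepsilon$ is the logarithm of its covering number.

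- **(G1)** (Dudley; Itô–Nisio.) If the entropy is at most $\Lambda/\varepsilon$ for all $\varepsilon$, the expected modulus of continuity of $\xi$ on $K$ at scale $\delta$ is at most $C\sqrt{\Lambda\delta}$. This bound also holds for sub-Gaussian processes. Almost surely the series for $\xi$ converges uniformly on $K$, and so commutes with integrals over $K$.
- **(G2)** (Sudakov–Fernique, with concentration.) If $\Phi$ is $\Lambda$-Lipschitz on $K\cup\{0\}$ and $\Phi(0)=0$, then $\mathcal W(\Phi(K))\le C\Lambda\mathcal W(K)$.
- **(G3)** (Concentration.) Every element of $K$ has norm at most $\mathcal W(K)$, and $\mathbb P(\sup_K|\xi|>(1+x)\mathcal W(K))\le e^{-x^2/2}$.

In this appendix $\kappa$ and a time interval $[0,t_1]$ are fixed. For $R\ge1$, let $\mathcal L_R$ be the set of $R$-Lipschitz paths $\mu$ with $|\mu(0)|\le R$. Its entropy in the supremum norm is at most $CR/\varepsilon$.

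**Existence and uniqueness.** The map $(m,z)\mapsto u$ has bounded derivatives of every order, because the moments of a centered Gaussian are controlled by its variance. Let $z^\mu,u^\mu$ solve Eq. (3) with $m$ replaced by a prescribed path $\mu$, and put $\Theta(\mu)=\gamma\xi(z^\mu)$.

The vectors $u^\mu(t)$ have norm at most one and are Lipschitz in $\mu$. By (G1),
$$\mathbb E\sup_{\mu\in\mathcal L_R,\,t\le t_1}|\xi(u^\mu(t))|\le C\sqrt R .$$
Hence $\Theta$ maps $\mathcal L_R$ into itself with probability $1-O(R^{-1/2})$.

The kernel $\delta z^\mu(t)/\delta\mu(s)$ is Lipschitz in $(\mu,t,s)$ for $s\le t$. By (G1), $\xi$ is almost surely bounded on its values, for each $R$. Therefore
$$|\Theta(\mu)(t)-\Theta(\tilde\mu)(t)|\le C_{\xi,R}\int_0^t|\mu-\tilde\mu|\,ds .$$
Picard iteration gives a unique fixed point, measurable in $\xi$. The same proof applies to $\xi\Pi$ for any projection $\Pi$ onto a set of basis vectors.

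**A driven network.** Let $P_0$ subtract the average of the coordinates. The solution of Eqs. (1)–(2) is $h=WPz+\tilde m\mathbf 1$, where
$$
\dot z=-z+\sigma P_0\phi(h),\qquad z(0)=\kappa P_0\zeta,\qquad \tilde m=\gamma v^Tz/\sqrt N .
$$
First solve this equation with $h=Wz+\mu\mathbf 1$ instead, so that $z$ does not involve $v$. We work on the event $\|W\|\le3$, $|\zeta|\le2\sqrt N$, whose probability tends to one. There the Lipschitz constants in $(\mu,t)$ and the Euler discretization errors are uniform in $N$, in the norm $|\cdot|/\sqrt N$.

We apply the following result [20]. Generate finitely many vectors from $\zeta$ by coordinatewise Lipschitz maps and multiplications by $W$. Their empirical first and second moments converge to those of scalar variables, in which the products $Wf$ become centered jointly Gaussian variables, independent of $\zeta$, with covariances $\langle f\tilde f\rangle$.

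Use this for the Euler scheme, replacing each empirical mean successively by its limit. It shows that the Gram matrices of the network vectors converge to those of $z^\mu(t)$, jointly for finitely many $(\mu,t)$. It also shows that the empirical mean and covariances of $Wz$ converge to those of $Sz^\mu$. The Lipschitz bounds make these limits uniform on $\mathcal L_R$.

By permutation invariance, we may regard $v$ as an independent, uniformly random vector of balanced signs. The combinatorial central limit theorem [21] states that $v^Tf/\sqrt N$ is asymptotically Gaussian with variance $\lim|f|^2/N$, if $f\perp\mathbf 1$ and $\max_i|f_i|=o(\sqrt N)$. Grouping the coordinates into random pairs of opposite sign shows that $v^Tf$ is sub-Gaussian with variance proxy $2|f|^2$.

By (G1), the map $\mu\mapsto\gamma v^Tz/\sqrt N$ therefore converges in law to $\Theta$, uniformly on $\mathcal L_R$. The bound $C\sqrt R$ also holds for $Y=v^T\phi(h)/\sqrt N$.

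**Restoring the projection.** Since $z\perp\mathbf 1$,
$$Wz=WPz+\nu\mathsf y,\qquad \nu=v^Tz/\sqrt N,\qquad \mathsf y=Wv/\sqrt N .$$
The vector $\mathsf y$ is Gaussian with covariance $I/N$ and is independent of $WP$. Prescribe $\nu\in\mathcal L_{R'}$ as well as $\mu$, condition on $(WP,\zeta)$, and regard $Y(t)$ as a function of $\mathsf y$.

The matrix $\partial h/\partial\mathsf y$ has bounded operator norm, so its rows have bounded length. Thus $|\nabla Y|\le C$. Differentiating again and using Gronwall's inequality gives $|\Delta Y|\le C\sqrt N$. The mean of $Y(\mathsf y)-Y(0)$ is then $O(N^{-1/2})$, and a deviation $\varepsilon$ from the mean has probability at most $2e^{-cN\varepsilon^2}$.

When $|\mathsf y|\le2$, the function $Y$ is $C\sqrt N$-Lipschitz in $(\mu,\nu,t)$. A net of mesh $N^{-2/3}$ has $e^{O(N^{2/3})}$ points. Hence $Y(\mathsf y)-Y(0)\to0$ uniformly, in probability.

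The actual path $\nu$ lies in $\mathcal L_{R'}$ with probability close to one if $R'$ is large. So replacing $W$ by $WP$ changes $Y$ by $o(1)$. It changes $z$ by $O(1)$ in Euclidean norm, which does not affect the Gram matrices.

**Closing the loop.** The network's version of $\Theta$ thus converges in law to $\Theta$, and preserves $\mathcal L_R$ with probability $1-O(R^{-1/2})-o(1)$. On that event its unique fixed point $\tilde m$ lies in $\mathcal L_R$. Compactness of $\mathcal L_R$ and uniqueness for $\Theta$ give convergence of the fixed points. Letting $R\to\infty$ proves Proposition 1. ∎

## Appendix B: Estimates for arbitrary histories of the mean activity

Fix $T_*>0$. All clock times lie in $[0,\tau_*]$, where $\tau_*=T_*/\kappa^2$, and $\kappa$ is small. Constants depend only on $\gamma$ and $T_*$. A quantity is *negligible* if it is smaller than every power of $\kappa$.

### 1. The coefficients

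**Lemma 1.** *Let $A\le1$ and $\chi=\min(1,m^2+A^2)$. Then $|\beta_n|\le Cn^{-6}A\sqrt\chi$, and $|\beta_n|\le Cn^{-6}A^3$ for $n\ge4$.*

*If $m=\gamma AF$ and $|m|\le1$, the gradients of $n^6\beta_n$ and $1/a$ in the variables $(F,\log A)$ are at most $CA^2(1+|F|)$ and $CA^2(1+|F|)^2$, respectively.*

*As $\chi\to0$,*
$$
\beta_2=-\sqrt2\,mA\,(1+O(\chi)),\quad \beta_3=-\sqrt{2/3}\,A^2(1+O(\chi)),\quad 1/a=1-\kappa+\chi+O(\kappa^2+\chi^2). \tag{B1}
$$

*Proof.* Gaussian integration by parts gives
$$\langle\phi(m+AZ)H_n\rangle=A^i\langle\phi^{(i)}(m+AZ)H_{n-i}\rangle .$$
Take $i=\min(n,12)$ and apply the Cauchy–Schwarz inequality. Use $|\phi^{(i)}|\le C_i\phi'$ and $e^{-2|x|}\le\phi'(m+x)/\phi'(m)\le e^{2|x|}$. This gives $\beta_n=A^{i-1}f_n(m,A)$, where $f_n$ and its first derivatives are $O(n^{-6})$. The function $f_2$ is odd in $m$, and $a$ is even in each of $m$ and $A$. The stated bounds follow. Equation (B1) follows from the Taylor series of $\tanh$. ∎

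For a sequence of measurable functions $\beta=(\beta_n)_{n\ge2}$, write $|\beta|=\sup_nn^6|\beta_n|$. We call $\beta$ an *admissible control* if
$$
|\beta|\le C_0\kappa\ \text{ on }[0,1/\kappa],\qquad \int_{i/\kappa}^{(i+1)/\kappa}|\beta|^2d\tau\le C_0^2\kappa\ \text{ for all integers } i\ge0 . \tag{B2}
$$
Admissible controls form a convex set. They can be concatenated at multiples of $1/\kappa$.

**Lemma 2.** *There is $C_0\ge1$ with the following property. For every continuous history $m(t)$, whether self-consistent or not, $A^2\le C\kappa$ and the resulting control is admissible.*

*Proof.* For $A\le1$, the Gaussian Poincaré inequality gives
$$\|u\|\le A\langle\phi'(m+AZ)^2\rangle^{1/2}\le A(1-c\chi).$$
Hence $\dot A\le A(\kappa-c\chi)$, and $A^2\le\kappa/c$ at all times.

We have $a\le2$ always, and $a\ge1/2$ whenever $c\chi<2\kappa$. Thus
$$\frac{dA^2}{d\tau}\le4\kappa A^2-\frac c2A^2\chi .$$
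This gives $A\le e^2\kappa$ on $[0,1/\kappa]$, and $\int A^2\chi\,d\tau\le C\kappa$ on each interval of length $1/\kappa$. Apply Lemma 1. ∎

### 2. Solutions and tangent vectors

Let $U(s)=e^{s(S-1)}$ and $\mathcal V=(\operatorname{ran}S)^\perp$. The space $\mathcal V$ contains $e$ and every $\mathcal E_n(w)$, and the spaces $S^i\mathcal V$ are mutually orthogonal. Hence, for $f,\tilde f\in\mathcal V$,
$$
\langle U(s)f,U(\tilde s)\tilde f\rangle=\Gamma(s,\tilde s)\langle f,\tilde f\rangle,\qquad \Gamma(s,\tilde s)=e^{-s-\tilde s}I_0(2\sqrt{s\tilde s}), \tag{B3}
$$
where $I_0$ is the modified Bessel function. Put $\theta(s)=\Gamma(s,s)^{1/2}$, so that $\theta(s)\asymp(1+s)^{-1/4}$.

If $x'=(S-1)x+f$ with $f\in\mathcal V$, then $\|Sx+f\|^2=\|x\|^2+\|f\|^2$. It follows that $(\|x\|^2)'\le\|f\|^2$, and so
$$
\Big\|\int_{s_1}^{s_2}U(s_2-s)f(s)ds\Big\|^2\le\int_{s_1}^{s_2}\|f\|^2ds . \tag{B4}
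$$

For admissible $\beta$ and $\alpha$, let $w$ solve Eq. (4) with control $\beta$. Let $k$ be its derivative with respect to the control in the direction $\alpha$. The pair $V=(w,k)$ satisfies
$$
V'=(S-1)V+\sum_n\Big[\beta_n\big(\mathcal E_n(w),D\mathcal E_n(w)k\big)+\alpha_n\big(0,\mathcal E_n(w)\big)\Big],\qquad V(0)=(e,0). \tag{B5}
$$
Write $b=|\beta|+|\alpha|$. By Eq. (B2), $\int_0^{\tau_*}b^2\le C$.

Identify the Hermite polynomials of degree $n$ isometrically with symmetric tensors. Then $\mathcal E_n(w)=\|w\|^{1-n}(Sw)^{\otimes n}$. Leibniz's rule gives $\|D\mathcal E_n\|\le2n$ and $\|D^2\mathcal E_n(w)\|\le Cn^2/\|w\|$.

The vector fields multiplying $\beta_n$ and $\alpha_n$ therefore have the following properties. They take values in $\mathcal V^2$, are positively homogeneous of degree one, and are $Cn^2$-Lipschitz on any fixed cone $\|k\|\le C\|w\|$. For the last claim, integrate the derivative if the two points are close relative to their norms, and use linear growth otherwise.

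**Lemma 3.** *For all admissible controls, $\theta(\tau)\le\|w(\tau)\|\le\|V(\tau)\|\le C\theta(\tau)$.*

*Proof.* In Duhamel's formula for $w$, the term $U(\tau)e$ is orthogonal to the integral, by Eq. (B3). This gives the lower bound. Equation (B4) gives $\|V\|^2\le\theta^2+C\int_0^\tau b^2\|V\|^2$. By Eq. (B2),
$$\int_0^\tau b^2\theta^2\le C\kappa^2\sqrt{1+\tau}\le C\theta(\tau)^2 .$$
Gronwall's inequality finishes the proof. ∎

In particular, all solutions stay in one fixed cone.

### 3. Localization in depth

Define the mean depth of a tree by $d(\bullet)=0$ and
$$d(\mathsf t)=1+\text{the average of } d \text{ over the subtrees carried by the children of the root}.$$
Let $\mathcal N\psi_{\mathsf t}=(d(\mathsf t)-1)\psi_{\mathsf t}$. Then $\mathcal Ne=0$ and $\mathcal NS=S(\mathcal N+1)$. On tensors of degree $n$, $\mathcal N$ acts as the average of its actions on the $n$ factors.

**Lemma 4.** *For all admissible controls and $0\le s\le2\tau_*$,*
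$$\|\mathbf 1_{|\mathcal N-\tau|\ge s}V(\tau)\|\le Ce^{-c\kappa^2s^2}.$$

*Proof.* For $|\lambda|\le1$, let $\|x\|_\lambda=\|e^{\lambda\mathcal N}x\|$. By Hölder's inequality, the symmetrized product of $Sx_1,\dots,Sx_n$ has $\lambda$-norm at most
$$e^\lambda\prod_i\|x_i\|_{\lambda/n}\le e^\lambda\prod_i\|x_i\|^{1-1/n}\|x_i\|_\lambda^{1/n}.$$
On the cone, the vector fields of degree $n$ in Eq. (B5) thus have $\lambda$-norm at most $Cn\|V\|_\lambda$. They remain orthogonal to $SV$ in the weighted inner product. Hence
$$
\frac d{d\tau}\|V\|_\lambda\le\big(\sqrt{e^{2\lambda}+Cb^2}-1\big)\|V\|_\lambda .
$$
To ensure finiteness, apply this first to the projection of $V$ onto trees of bounded height. There $\mathcal N$ is bounded, and the projected source involves only lower trees. Then remove the bound on the height.

We obtain $\|V(\tau)\|_\lambda\le Ce^{(\lambda+\lambda^2)\tau}$. Markov's inequality with $\lambda=\pm s/(2\tau_*)$ proves the claim. ∎

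Put
$$L=\lceil\kappa^{-1/4}\rceil/\kappa,\qquad \tau_j=jL .$$
For $j\ge1$ let $\Pi_j=\mathbf 1_{\mathcal N\le\tau_{j+1}}$, and let $\Pi_0=0$. We use only indices with $\tau_j\le\tau_*$.

### 4. Bounds on $\xi$ that are uniform in the control

Let $\mathcal R$ consist of $0$ and all vectors $w(\tau)$, $k(\tau)$ produced by admissible controls.

**Lemma 5.** *With probability tending to one, for all $x,\tilde x\in\mathcal R$, all $j$, and $\Pi\in\{\Pi_j,1-\Pi_j\}$,*
$$|\xi(\Pi(x-\tilde x))|\le\kappa^{-C}\|\Pi(x-\tilde x)\|^{1/3}.$$

*Proof.* Take two pairs of controls, with solutions $V$ and $\tilde V$. Let $\delta_n$ be the supremum norm of the primitive of the difference of their $n$th components.

In Duhamel's formula for $V-\tilde V$, integrate by parts the term containing the difference of the controls. Since $\|\tilde V'\|\le C(1+\tilde b)$, this term is at most $\kappa^{-C}\sum_nn^2\delta_n$. By Eq. (B4), the squared norm of the other term is at most $C\int b^2\|V-\tilde V\|^2$. Gronwall's inequality gives
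$$
\sup_\tau\|V-\tilde V\|\le\kappa^{-C}\sum_nn^2\delta_n . \tag{B6}
$$

The functions on $[0,1]$ that vanish at $0$ and have derivative of $L^2$ norm at most one have entropy at most $C/\varepsilon$ in the supremum norm [22]. Cover the primitives of the $n$th components at scale $\varepsilon n^{-4}$. This costs entropy at most $\kappa^{-C}n^{-2}/\varepsilon$, which is summable in $n$. Also, $V$ is Hölder continuous in $\tau$.

Thus $\mathcal R$ and its projections have entropy at most $\kappa^{-C}/\varepsilon$. Apply (G1) at dyadic scales and sum. Markov's inequality and a union bound over the polynomially many $j$ finish the proof. ∎

In particular, $\xi$ and each $\xi\Pi_j$ are almost surely bounded on $\mathcal R$. It follows that the clock reaches $\tau_*$. Otherwise $G\to\infty$, so $m,A\to0$ and $a\to\sigma$, which is impossible for a bounded clock.

Lemma 5 is useful only for negligible differences. The next lemma controls the feedback over a time of order $L$.

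**Lemma 6.** *Fix admissible controls on $[0,\tau_j]$. For $\tau\in[\tau_j,\tau_{j+5}]$, let $K_\tau$ be the set of differences $V(\tau)-U(\tau-\tau_j)V(\tau_j)$ over all admissible continuations. Then*
$$\mathcal W(K_\tau)\le C\kappa^{1/16}\theta(\tau).$$

*Proof.* It suffices to treat a finite family of continuations. Then $\mathcal W_*=\sup_\tau\mathcal W(K_\tau)/\theta(\tau)$ is finite. By Lemma 3, the set of values $V(s)$ has width at most $(\mathcal W_*+C)\theta(s)$.

By Eq. (B3), the composition of $U(\tau-s)$ with a vector field of degree $n$ is $Cn^2\theta(\tau-s)$-Lipschitz on the cone. Its coefficient in Eq. (B5) is at most $n^{-6}b(s)$.

Apply the Gaussian process to Duhamel's formula. Use the Cauchy–Schwarz inequality in $s$ with $\int_{\tau_j}^\tau b^2\le C\kappa^2L$, take the supremum over continuations, and then apply (G2). This yields
$$
\mathcal W(K_\tau)^2\le C\kappa^2L(\mathcal W_*+C)^2\int_{\tau_j}^\tau\theta(\tau-s)^2\theta(s)^2ds .
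$$
Splitting at $s=\tau/2$ bounds the integral by $C\sqrt L\,\theta(\tau)^2$. Since $\kappa^2L^{3/2}\le C\kappa^{1/8}$, we get $\mathcal W_*\le C\kappa^{1/16}(\mathcal W_*+C)$. The claim follows for small $\kappa$. ∎

## Appendix C: Approximate causality of the feedback loop

Let *copy $j$* be the solution of Eq. (3) with $\xi$ replaced by $\xi\Pi_j$. We mark its variables by a superscript $j$ and regard them as functions of its own clock. They are measurable with respect to $\mathcal F_j$, the $\sigma$-field generated by $\xi\Pi_j$. Define
$$
x_j(\tau)=(1-\Pi_j)U(\tau-\tau_j)w^j(\tau_j).
$$
Given $\mathcal F_j$, the process $\xi(x_j(\tau))$ is exactly a centered Gaussian process.

Define the windows $\mathcal I_0=[0,\tau_5]$ and $\mathcal I_j=[\tau_{j+2},\tau_{j+5}]$ for $j\ge1$. They cover $[0,\tau_*]$. Put $r=\kappa^{4/5}$, so that $e^{-rL}$ is negligible. Write $\|x\|_\xi=\|x\|+|\xi(x)|$.

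An admissible pair $(\beta,\alpha)$ is *close to copy $j$* if $|\beta-\beta^j|\le e^{-rL}$ and $|\alpha|\le e^{-rL}$ on $[0,\tau_j)$. Every admissible pair is close to copy $0$.

**Lemma 7.** *With probability tending to one, for all $j$, all $\tau\in\mathcal I_j$, and all pairs close to copy $j$,*
$$
\|w(\tau)-x_j(\tau)\|_\xi+\|k(\tau)\|_\xi\le\kappa^{1/20}\theta(\tau),\qquad \|x_j(\tau)\|_\xi\le\kappa^{-1/100}\theta(\tau). \tag{C1}
$$

*Proof.* Replace the pair by $(\beta^j,0)$ on $[0,\tau_j)$, and call the resulting solution $V^\circ$. By Eq. (B6), $V-V^\circ$ is negligible. By Lemma 4, $\Pi_jV^\circ(\tau)$ is negligible on $\mathcal I_j$. By Lemma 5, the values of $\xi$ on these vectors are negligible too.

It remains to bound $(1-\Pi_j)V^\circ(\tau)-(x_j(\tau),0)$. Condition on $\mathcal F_j$. This fixes the controls before $\tau_j$ and leaves the law of $\xi(1-\Pi_j)$ unchanged.

Lemma 6 and (G3) give the first bound at any fixed $\tau$, with a factor $1/2$ to spare and negligible failure probability. Lemma 3 and the Gaussian tail give the second bound in the same way. Take a union bound over $j$ and a grid of times whose mesh is a high power of $\kappa$. Lemma 5 fills in the remaining times. ∎

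**Lemma 8.** *On the events of Lemmas 5 and 7, the solution of Eq. (3) satisfies $|F_\kappa|\le\kappa^{-1/50}$ on $[0,\tau_*]$. Moreover, for all $j\ge1$ and $\tau\le\tau_j$,*
$$
|F_\kappa-F_\kappa^j|+|\log(A/A^j)|\le\epsilon_j(\tau),\qquad \epsilon_j(\tau):=e^{-r(\tau_{j+1}-\tau)} . \tag{C2}
$$
*In particular, its control $\beta$, paired with $\alpha=0$, is close to every copy.*

*Proof.* The inequalities hold at time zero. Suppose that they hold up to time $\tau$. We show that they hold at $\tau$ with a factor $1/2$ to spare. Continuity then proves the lemma.

By Lemmas 1 and 2, for $s\le\min(\tau,\tau_j)$,
$$
|\beta-\beta^j|(s)\le C\kappa^{49/50}\epsilon_j(s),\qquad |1/a-1/a^j|(s)\le C\kappa^{48/50}\epsilon_j(s). \tag{C3}
$$
Choose $i$ with $\tau\in\mathcal I_i$. By Eq. (C3), $(\beta,0)$ is close to copy $i$. Equation (C1) and Lemma 3 give $|F_\kappa(\tau)|\le2\kappa^{-1/100}$.

Now let $\tau_j\ge\tau$, and set
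$$\Lambda=\kappa^{-1/40}\epsilon_j(\tau),\qquad \alpha=(\beta-\beta^j)\mathbf 1_{[0,\tau]}/\Lambda .$$
Then $|\alpha(s)|\le\kappa e^{-r(\tau-s)}$, so $\alpha$ is admissible. By Eq. (C3), used for both $i$ and $j$, every pair $(\beta^j+\lambda(\beta-\beta^j),\alpha)$ with $0\le\lambda\le1$ is close to copy $i$.

The difference $w(\tau)-w^j(\tau)$ is $\Lambda$ times the integral over $\lambda$ of the corresponding tangent vectors. Hence Eq. (C1) gives
$$
\|w(\tau)-w^j(\tau)\|_\xi\le\kappa^{1/40}\epsilon_j(\tau)\theta(\tau).
$$

Next, Lemmas 4 and 5 bound the part of $\xi$ that copy $j$ ignores:
$$
|\xi((1-\Pi_j)w^j(\tau))|\le\kappa^{-C}e^{-c\kappa^2(\tau_{j+1}-\tau)^2}\le\kappa\,\epsilon_j(\tau)\theta(\tau).
$$
The last step uses $\tau_{j+1}-\tau\ge L$ and $\kappa^2L\ge\kappa^{3/4}\gg r$.

Finally, integrating the second bound in Eq. (C3) gives
$$|\log(G/G^j)|\le C\kappa^{48/50}r^{-1}\epsilon_j(\tau).$$

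Insert these three estimates in Eq. (5). The left side of Eq. (C2) is then at most $C\kappa^{1/40-1/50}\epsilon_j(\tau)$, as required. ∎

## Appendix D: Derivation of the kinetic equation

We prove Theorem 1. By Proposition 1, it suffices to study Eq. (3). Below, constants may also depend on a positive lower bound for the slow time $T<T_*$.

### 1. Well-posedness

Each $B_n[\rho](y)$ is the expectation of a smooth functional of $F$. The second derivative of this functional is a measure on $\mathbb R^2$. Differentiating Eq. (6) bounds its total variation by $C(1+|F(0)|)(1+|F(y)|)$.

Interpolate between independent processes by $\sqrt\lambda F+\sqrt{1-\lambda}\tilde F$ and integrate by parts. This gives
$$\|B_n[\rho]-B_n[\tilde\rho]\|_\infty\le C\|\rho-\tilde\rho\|_\infty .$$
The $B_n$ are also bounded. The source in Eq. (7) is homogeneous of degree one in $q$, so it is Lipschitz in the supremum norm.

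The source is positive definite, being a sum of products of positive-definite functions. Picard iteration from $p_T$ therefore gives a solution, and Gronwall's inequality gives uniqueness.

### 2. Compactness of the microscopic correlation

Let $f=\sum_n\beta_n\mathcal E_n(w)$ and $Q(s,\tilde s)=\langle w(s),w(\tilde s)\rangle$. Equation (B3) gives the exact identities
$$
Q(\tau,\tilde\tau)=\Gamma(\tau,\tilde\tau)+\int_0^\tau\!\!\int_0^{\tilde\tau}\Gamma(\tau-s,\tilde\tau-\tilde s)\langle f(s),f(\tilde s)\rangle\,d\tilde s\,ds, \tag{D1}
$$
$$
\langle f(s),f(\tilde s)\rangle=\sum_n\beta_n(s)\beta_n(\tilde s)\frac{Q(s,\tilde s)^n}{(\|w(s)\|\|w(\tilde s)\|)^{n-1}} . \tag{D2}
$$
Rescale by
$$\tau=T/\kappa^2,\quad \tilde\tau=\tau+y/\kappa,\quad s=T'/\kappa^2,\quad \tilde s=s+y'/\kappa ,$$
and put $q_\kappa(T,y)=Q(\tau,\tilde\tau)/\kappa$.

Discard the source during the first and the last $\varepsilon/\kappa^2$ units of time. By Eq. (B4) and Lemma 3, this changes $w(\tau)$ by at most $C\varepsilon^{1/4}\sqrt\kappa$.

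On the remaining domain, the asymptotics of $I_0$ give
$$\kappa^{-1}\Gamma(\tau-s,\tilde\tau-\tilde s)\to p_{T-T'}(y-y')$$
uniformly, with the upper bound $C_\varepsilon e^{-c(y-y')^2}$. For each $y'$, the integral of $\kappa^{-3}|\langle f(s),f(\tilde s)\rangle|$ over a $T'$-interval of length $\Delta$ is at most $C_\varepsilon(\Delta+\kappa)$, by Eq. (B2).

Consequently, on compact subsets of $(0,T_*)\times\mathbb R$, the function $q_\kappa$ is within $C\varepsilon^{1/4}+o(1)$ of a bounded equicontinuous family. So $q_\kappa$ is tight.

Pass to a subsequence along which $q_\kappa\to q$ in law. By Skorokhod's theorem, we may assume almost sure convergence. As a limit of Gram matrices, $q(T,\cdot)$ is positive definite, and Lemma 3 gives $q(T,0)\asymp T^{-1/2}$. Write $\rho_T=q(T,\cdot)/q(T,0)$. At this stage $q$ may be random.

### 3. The local law

Let $s_\kappa$ be deterministic with $\kappa^2s_\kappa\to T$, and choose $j$ with $s_\kappa\in[\tau_{j+3},\tau_{j+4})$. Given $\mathcal F_j$,
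$$Y_\kappa(y)=\kappa^{-1/2}\xi\big(x_j(s_\kappa+y/\kappa)\big),\qquad |y|\le\kappa L,$$
is a centered Gaussian process with bounded variance. By Lemmas 7 and 8, with probability tending to one it is uniformly within $o(1)$ of $\kappa^{-1/2}\xi(w)$. By the same lemmas, its conditional covariance converges in probability to $q(T,y-y')$.

We check tightness of the conditional laws. Von Neumann's inequality gives $\|(S-1)U(s)\|\le s^{-1/2}$. Hence, for $\Delta>0$,
$$\|(U(\Delta)-1)U(s)\|\le C\Delta^{1/2}s^{-1/4}.$$
The vector $U(\tau-\tau_j)w^j(\tau_j)$ solves Eq. (4) with an admissible control that vanishes after $\tau_j$. Decompose it into the free evolution of its value at $\tau/2$, and the contributions of sources whose ages lie in dyadic intervals $[s,2s]$, with $L\le s\le\tau/2$.

The value at $\tau/2$ has norm $O(\sqrt\kappa)$. By Eq. (B4), each dyadic contribution is $U(s)$ applied to a vector of norm $O(\kappa^{3/2}s^{1/2})$. Summing gives
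$$\|x_j(\tau+\Delta)-x_j(\tau)\|\le C\kappa\Delta^{1/2}.$$
So the increments of $Y_\kappa$ have conditional variance at most $C|y-y'|$. The conditional law of $Y_\kappa$ therefore converges in probability, in the locally uniform topology, to that of $\sqrt{q(T,0)}\,F$, where $F$ has correlation $\rho_T$.

We turn to the amplitude. Lemmas 2 and 8 give $\chi\le C\kappa^{48/50}$. Equations (5) and (B1) then yield, uniformly on $[0,\tau_*]$,
$$
(G^2)'=-2\kappa(1+o(1))G^2+2\kappa^2\big(\|w\|^2+\gamma^2\xi(w)^2\big).
$$
Solving this linear equation shows that $\kappa^C\le G\le\kappa^{-C}$. For $\tau\asymp\kappa^{-2}$ it also gives
$$
\frac{\kappa}{A(\tau)^2}=o(1)+2\kappa\int_0^\tau e^{-2\kappa(1+o(1))(\tau-s)}\,\frac{\|w(s)\|^2+\gamma^2\xi(w(s))^2}{\|w(\tau)\|^2}\,ds .
$$
Take $\tau=s_\kappa+y/\kappa$ with $y$ bounded. The range $s<s_\kappa-L$ is negligible. On the rest of the range we may replace $\xi(w)$ by $\xi(x_j)$. The part with $\kappa(\tau-s)>R$ then has conditional mean $O(e^{-R})$. On bounded ranges of $\kappa(\tau-s)$, the ratio $\|w(s)\|/\|w(\tau)\|$ tends to one.

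The right side thus converges to $\mathcal A(y)^{-2}$ of Eq. (6). We have proved:

**(LL)** Given $\mathcal F_j$, the law of $\kappa^{-1/2}(m,A)$ at clock times $s_\kappa+y/\kappa$ converges in probability to the law of $(M,\mathcal A)$ built from $\rho_T$.

### 4. Averaging

Fix $n\in\{2,3\}$ and a continuous function $\varphi$ of compact support. For integers $i$ with $\kappa i$ in a compact subinterval of $(0,T_*)$, put
$$
\Phi_i=\kappa\int_{i/\kappa}^{(i+1)/\kappa}ds\int dy'\,\varphi(y')\,\frac{\beta_n(s)\beta_n(s+y'/\kappa)}{\kappa^2}.
$$
By Eq. (B2), these variables have a deterministic bound.

Choose $j=j(i)$ with $i/\kappa\in[\tau_{j+3},\tau_{j+4})$. Define $\tilde\Phi_i$ by the same formula with $\beta^{j+5}$ in place of $\beta$. It is bounded and $\mathcal F_{j+5}$-measurable. By Eq. (C3), $\mathbb E|\Phi_i-\tilde\Phi_i|\to0$ uniformly in $i$.

The variables $\tilde\Phi_i-\mathbb E[\tilde\Phi_i|\mathcal F_{j(i)}]$ are orthogonal when their indices $j(i)$ differ by at least five. Their average over a fixed interval of slow time thus has variance $O(\kappa^2L)$, which tends to zero.

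If $\kappa i\to T'$, then (LL), Eq. (B1) and boundedness give
$$\mathbb E[\tilde\Phi_i|\mathcal F_{j(i)}]\to\int\varphi(y')B_n[\rho_{T'}](y')\,dy'$$
in probability. By bounded convergence, the measures $\kappa^{-2}\beta_n(s)\beta_n(\tilde s)\,dT'dy'$ converge vaguely, in probability, to $B_n[\rho_{T'}](y')\,dT'dy'$. Their total variations are locally bounded.

The other factors in Eqs. (D1) and (D2) converge locally uniformly. The terms with $n\ge4$ vanish in the limit, because $|\beta_n|\le Cn^{-6}\kappa^{3/2}$. Use the cutoff and the Gaussian bound of Step 2, and then let $\varepsilon\to0$. This gives
$$
q(T,\cdot)=p_T+\int_0^Tq(T',0)\,p_{T-T'}*\big(B_2[\rho_{T'}]\rho_{T'}^2+B_3[\rho_{T'}]\rho_{T'}^3\big)\,dT' .
$$

By Step 1, $q$ is the unique, deterministic solution of Eq. (7). Hence no subsequence is needed, and (LL) gives the claimed limit in clock time. Since $t-\tau=\log G=o(1/\kappa)$, the limit in real time is the same.

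Finally, the correlation coefficient of $z$ equals that of $w$, which converges to $\rho_T(y-y')$. ∎

## Appendix E: Properties of the solution

We prove Theorem 2. Differentiating Eq. (6) gives, for almost every $y$,
$$
\frac{d}{dy}\log\mathcal A=1-\mathcal A^2-M^2 . \tag{E1}
$$
Jensen's inequality gives
$$
\mathbb E\mathcal A^2\ge\frac1{1+\gamma^2},\qquad \mathcal A(y)^2\le\int_0^\infty\frac{2e^{-2s}\,ds}{1+\gamma^2F(y-s)^2}. \tag{E2}
$$

**(a)** Average Eq. (E1) and use stationarity to obtain the identity. The bounds follow from Eq. (E2) and $\mathbb E(1+\gamma^2F^2)^{-1}\le\sqrt{\pi/2}/\gamma$.

**(b)** The function $q(T,\cdot)-p_T$ is positive definite. Hence $q(T,0)-q(T,y)\ge p_T(0)-p_T(y)$, and $\rho_T$ is non-constant.

Let $\rho$ be any non-constant correlation function. Then $|\rho(2y)|<1$ for all small $y>0$. The conditioning event in Eq. (8) is $\mathcal X=\{F(y)F(-y)<0\}$. Since $F$ is reversible, $\log|F(y)/F(-y)|$ has conditional mean zero. By Eq. (E1), the left side of Eq. (8) equals
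$$
\int_{-y}^y\mathbb E\big[1-\mathcal A(s)^2-M(s)^2\,\big|\,\mathcal X\big]\,ds . \tag{E3}
$$

Let $X_+$ and $X_-$ be the normalized sum and difference of $F(y)$ and $F(-y)$. They are independent standard Gaussians, and
$$\mathcal X=\{|X_+|<\varepsilon_y|X_-|\},\qquad \varepsilon_y\to0\ \text{ as } y\to0 .$$
This event depends only on their polar angle. Conditionally on it, $\mathbb EX_+^2\to0$, $\mathbb EX_-^2\to2$, and the fourth moments stay bounded.

Write $F(s)=c_+(s)X_++c_-(s)X_-+F^\perp(s)$, with $F^\perp$ independent of $X_\pm$. Then $c_+\to\rho$ uniformly, and $c_-^2+\operatorname{Var}F^\perp=1-c_+^2$. This has two consequences.

First, $\mathbb E[F(s)^2|\mathcal X]\to0$ uniformly for $|s|\le y$. The same then holds for $M(s)^2\le\gamma^2F(s)^2$.

Second, take an interval of negative times on which $|\rho|$ is bounded away from one. On it, the conditional second moment of $F$ is bounded below and the fourth moment is bounded above. By the Paley–Zygmund inequality and Eq. (E2), $\mathbb E[1-\mathcal A(s)^2|\mathcal X]\ge c>0$ for $|s|\le y$.

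So Eq. (E3) is positive for small $y$. For a reversible process the left side of Eq. (8) would vanish. Every stationary scalar Gaussian process is reversible, so $M$ is not Gaussian.

**(c)** Let hats denote spectral measures. Put
$$\Omega(T)=\int\omega^2\hat\rho_T(d\omega),\qquad B(T)=B_2[\rho_T](0)+B_3[\rho_T](0).$$
Multiplying Eq. (E1) by $\mathcal A^2$ and averaging gives $\mathbb E[M^2\mathcal A^2]=\mathbb E\mathcal A^2-\mathbb E\mathcal A^4$. Hence
$$B\le2\,\mathbb E\mathcal A^2\le\min(2,\sqrt{2\pi}/\gamma).$$

In the Fourier transform of the Duhamel equation all terms are positive measures. Tonelli's theorem shows that $q(T,0)$ is locally absolutely continuous for $T>0$, with
$$\frac d{dT}\log q(T,0)=B-\Omega .$$
Since $q(T,0)\ge(4\pi T)^{-1/2}$, we obtain
$$
\limsup_{T\to\infty}\frac1T\int_1^T\Omega\,dT'\le\min(2,\sqrt{2\pi}/\gamma). \tag{E4}
$$

Let $X^2=\int_0^\infty2e^{-2s}(F(-s)-F(0))^2ds$ with $X\ge0$. Then $\mathbb EX^2\le\Omega/2$. The triangle inequality in Eq. (6) gives
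$$\big||M(0)|^{-1}-1\big|\le\frac{X+1/\gamma}{|F(0)|}.$$
The left side exceeds $\varepsilon$ only if $|F(0)|\le\varepsilon$ or $X+1/\gamma>\varepsilon^2$. This has probability at most $\varepsilon+(\Omega+2\gamma^{-2})\varepsilon^{-4}$. Take $\varepsilon=\gamma^{-1/5}$ and use Eq. (E4).

**(d)** By Eq. (E2), $B_3(0)\ge B_*:=\frac23(1+\gamma^2)^{-2}$. Put $\omega_0^2=B_*/2$ and
$$
g(\omega)=\sin^2(\pi\omega/\omega_0)\,\mathbf 1_{|\omega|\le\omega_0},\qquad \Psi(T)=\hat\rho_T(g).
$$
Then $0<\Psi\le1$, where positivity comes from the term $p_T$. Equation (7) gives
$$
\frac{d\Psi}{dT}\ge-(\omega_0^2+B)\Psi+\sum_{n=2,3}\big(\hat B_n*\hat\rho_T^{*n}\big)(g)\ \ge-3\Psi . \tag{E5}
$$
We show that $\Psi$ grows whenever $\hat\rho_T$ is concentrated near zero.

For $|\tilde\omega|\le\varepsilon$ and $\varepsilon\to0$, uniformly in $\omega$,
$$
\tfrac12\big[g(\omega+\tilde\omega)+g(\omega-\tilde\omega)\big]\ge(1-o(1))\big[g(\omega)+g(\tilde\omega)\mathbf 1_{|\omega|\le\varepsilon}\big].
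$$
If both arguments lie in $[-\omega_0,\omega_0]$, this follows from the addition formula for the sine. If $\omega$ lies inside and one argument lies outside, the other term alone is at least $2g(\omega)$. If $\omega$ lies outside, the right side vanishes.

Hence, for symmetric finite measures $\nu_1,\nu_2$,
$$
(\nu_1*\nu_2)(g)\ge(1-o(1))\big[\nu_1(g)\,\nu_2([-\varepsilon,\varepsilon])+\nu_2(g)\,\nu_1([-\varepsilon,\varepsilon])\big]. \tag{E6}
$$

Next, Eq. (6) gives
$$|\mathcal A(y)-\mathcal A(0)|^2\le\gamma^2\int_0^\infty2e^{-2s}\big(F(y-s)-F(-s)\big)^2ds .$$
It follows that $B_n(0)-B_n(y)\le C(1-\rho(y))$. By the usual tail bound for characteristic functions, for each $\varepsilon>0$ there is $c_0>0$ with the following property. If $\hat\rho(|\omega|\ge c_0)<c_0$, then $\hat\rho$, $\hat\rho^{*2}$, $\hat B_2$ and $\hat B_3$ all have mass at most $\varepsilon$ outside $[-\varepsilon,\varepsilon]$.

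In that case Eq. (E6) gives $(\hat B_n*\hat\rho^{*n})(g)\ge(nB_n(0)-o(1))\Psi$. Fix $\varepsilon$ small enough. Equation (E5) then yields
$$\frac{d\Psi}{dT}\ge\big(B_2(0)+2B_3(0)-\omega_0^2-o(1)\big)\Psi\ge B_*\Psi .$$

Since $\Psi\le1$ and $d\Psi/dT\ge-3\Psi$ always, the times at which $\hat\rho_T(|\omega|\ge c_0)\ge c_0$ have lower density at least $B_*/(3+B_*)$. By Eq. (E4), the lower density stays positive if we also require $\Omega\le C_1$, for a large constant $C_1$. These two conditions define a compact set of non-constant correlation functions. ∎
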